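\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,geometry,hyperref}

\newcommand{\tn}[1]{\bm{\mathcal{#1}}}
\newcommand{\X}{\tn{X}} \newcommand{\Y}{\tn{Y}} \newcommand{\Z}{\tn{Z}}
\newcommand{\tS}{\tn{S}} \newcommand{\E}{\tn{E}} \newcommand{\T}{\tn{T}}
\newcommand{\B}{\tn{B}} \newcommand{\tC}{\tn{C}} \newcommand{\V}{\tn{V}}
\newcommand{\tN}{\tn{N}} \newcommand{\Zt}{\widetilde{\Z}}
\newcommand{\bW}{\bm{W}} \newcommand{\bG}{\bm{G}} \newcommand{\bA}{\bm{A}}
\newcommand{\bI}{\bm{I}} \newcommand{\bO}{\bm{O}} \newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\cM}{\mathcal{M}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}} \newcommand{\cH}{\mathcal{H}} \newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathsf{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
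\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\title{Order-Optimal Tensor Robust Principal Component Analysis\\ under the Slice Rank via Tensor Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor robust principal component analysis (RPCA) seeks to separate a structured tensor from sparse gross errors. Existing guarantees are each tied to one decomposition, under which the unfoldings or slices of the tensor are low-rank matrices. This paper treats the slice rank, the weakest basis-independent notion of rank for third-order tensors, under which every unfolding and every slice may have full rank. We replace the singular value decomposition by a regularized form of tensor scaling, and alternate it with thresholding along a geometrically decreasing scale. For a $\mu$-incoherent tensor of slice rank $r$ and any fixed order, the algorithm converges linearly to the truth, in polynomial time, when an adversary corrupts a fraction $c/(\mu r)$ of every fiber. This level is optimal up to a constant, and no condition number enters. In randomly rotated coordinates, the method succeeds with high probability for \emph{every} tensor of slice rank $r$, at a level of order $1/(r\log 2r)$. Finally, a local decoder shows that every proper, closed, basis-independent tensor model, of any order, admits exact recovery from a constant fraction of corruptions in generic coordinates.
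\end{abstract}

\tableofcontents

\section{Introduction}

Multi-way data are often described by far fewer parameters than they have entries. Tensor robust principal component analysis (RPCA) uses this redundancy to undo gross errors: given
\[
\Y=\X_\star+\tS_\star\in\RR^{n_1\times\cdots\times n_d},
\]
with $\X_\star$ of low rank and $\tS_\star$ sparse, one wishes to compute $\X_\star$. Tensors have many inequivalent ranks, and each has received its own algorithms and theory. In particular, Dong, Tong, Ma and Chi \cite{DTMC} treated the Tucker rank, against an adversary who may alter a fraction $\alpha$ of \emph{every fiber}. This paper asks how little structure suffices against that adversary.

A tensor has \emph{slice rank} at most $r$ if it can be written as
\begin{equation}\label{eq:slice}
\X_\star=\X^{(1)}+\cdots+\X^{(d)},\qquad \sum_{k=1}^d\operatorname{rank}\cM_k(\X^{(k)})\le r,
\end{equation}
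where $\cM_k$ is the matricization along mode $k$ \cite{ST}. Each component has low rank in its own mode and is unconstrained in the others. This is the mixture model of \cite{THK,GQ}, and it also underlies slice tensor component analysis of neural recordings \cite{PSC}.

The slice rank is at most the CP rank and at most the smallest Tucker rank. Much more is true. By a theorem of Bik, Draisma and Eggermont \cite{BDE}, \emph{every} nontrivial closed and basis-independent condition on third-order tensors forces bounded slice rank. An RPCA algorithm for \eqref{eq:slice} therefore handles all such models at once. The per-fiber adversary is the natural one here, since rescaling a single fiber can preserve \eqref{eq:slice}.

The difficulty is that the usual tools do not apply. If $d=3$ and all three components are generic, then every matricization and every two-dimensional slice of $\X_\star$ has full rank. The decomposition \eqref{eq:slice} is not unique, its terms may differ arbitrarily in scale or nearly cancel, and computing the slice rank is NP-hard \cite{BILPS}.

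\subsection{Our approach}

We never parameterize $\X_\star$. Instead we learn one preconditioner for each mode. Given a tensor $\Z$, consider
\begin{equation}\label{eq:loss}
\cL(\Z,\bW):=\langle\Z,\bW\Z\rangle+\sum_{k=1}^d\big(\tr\bW_k-\log\det\bW_k-n_k\big),
\end{equation}
where $\bW=(\bW_1,\ldots,\bW_d)$ consists of positive definite matrices and $\bW\Z$ is the multilinear multiplication. This function has a unique minimizer $\bW(\Z)$, which defines a denoiser
\[
\cD(\Z):=\Z-\bW(\Z)\Z .
\]
Two properties let $\cD$ play the role of singular value thresholding. It moves a tensor of slice rank $r$ by at most $\sqrt r$, however large or ill-conditioned the tensor is. It is also $3$-Lipschitz, and around an incoherent tensor it \emph{contracts} sparse perturbations. The second property is the main technical contribution. It holds although \eqref{eq:loss} can be almost flat around its minimizer.

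The algorithm applies $\cD$ at a scale $\tau$, thresholds the residual to estimate $\tS_\star$, halves $\tau$, and repeats.

\paragraph{Theoretical guarantees.}
For fixed $d$, the algorithm recovers every $\mu$-incoherent tensor of slice rank $r$ when $\alpha\lesssim 1/(\mu r)$ (Theorem~\ref{thm:main}). At $\alpha=1/(\mu r)$ no method can do so (Theorem~\ref{thm:lower}). Incoherence is a condition on the coordinates only: an arbitrary tensor of slice rank $r$ becomes recoverable after a random rotation of each mode, for $r$ up to the order of $n/\log n$ when all $n_k=n$ (Theorem~\ref{thm:random}). For $d\ge4$ the universal notion is the partition rank, for which we give an exact local decoder with a weaker dependence on $r$ (Theorem~\ref{thm:local}).

\paragraph{Comparisons to prior art.}
Goldfarb and Qin \cite{GQ} proposed a convex program for RPCA under \eqref{eq:slice}. They proved that their solver converges to a minimizer, but not that the minimizer is the ground truth. We know of no earlier guarantee of exact recovery from gross errors under \eqref{eq:slice}.

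For third-order Tucker tensors with factor incoherence $\mu_0$ and condition number $\kappa$, the guarantee of \cite{DTMC} requires $\alpha\lesssim 1/(\mu_0^2\kappa r_1r_2r_3)$. Ours specializes to $\alpha\lesssim 1/(\mu_0r_{\min}r_{\max})$, without $\kappa$ and without knowledge of the ranks. That special case is not the point of this paper. Indeed, running matrix RPCA \cite{NNSAJ} on each slice already tolerates $\alpha\lesssim1/(\mu_0r_{\max})$ there, but this reduction fails under \eqref{eq:slice}.

\subsection{Related works}

\paragraph{Provable algorithms for matrix RPCA.}
Convex methods were analyzed in \cite{CSPW,CLMW,HKZ} and nonconvex ones in \cite{NNSAJ,YPCC}, among others. Our thresholding operator is the tensor version of the one in \cite{YPCC}. Geometrically decreasing schedules appear in \cite{NNSAJ,DTMC}.

\paragraph{Provable algorithms for tensor RPCA.}
Guarantees are available for the Tucker rank \cite{CLX,DTMC}, the CP rank \cite{AJSN} and the tubal rank \cite{Lu}. They are also available for the tensor nuclear norm \cite{GJL}, which is intractable in general. The tubal rank depends on a preferred basis in one mode and is not covered by our results.

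\paragraph{Tensor scaling.}
Alternating minimization for tensor scaling was analyzed in \cite{BGOWW}. In statistics it is the flip-flop algorithm for Kronecker covariance estimation, whose geodesic convexity and regularized variants are known \cite{Wiesel,FORW}. We claim no novelty for the objective \eqref{eq:loss} or its block updates. The link between scaling and the slice rank comes from \cite{BCCGNSU} and from Derksen's $G$-stable rank \cite{Derksen}. See \cite{Hirai,DSW} for computing the latter, and \cite{GND} for denoising methods based on stable ranks. What we add is a perturbation theory for the regularized scaling and its use for exact recovery.

\subsection{Notation and tensor preliminaries}

Throughout, $d\ge2$, $r\ge1$, $N=\prod_kn_k$ and $n=\max_kn_k$. We write $\|\cdot\|$ for the spectral norm, $\fro{\cdot}$ for the Frobenius norm, and $\T_f$ for the restriction of a tensor $\T$ to a fiber $f$.

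A matrix with subscript $k$ acts on mode $k$, so that $\cM_k(\bA_k\Z)=\bA_k\cM_k(\Z)$. Matrices acting on different modes commute. For a tuple $\bA=(\bA_1,\ldots,\bA_d)$, set
\[
\bA\Z=\prod_k\bA_k\,\Z,\qquad \bA_{-k}\Z=\prod_{l\ne k}\bA_l\,\Z,\qquad \bA_\oplus\Z=\sum_k\bA_k\Z .
\]
Transposes and square roots of tuples are taken factor by factor. Multilinear multiplication does not increase the slice rank. If $\bm0\preceq\bW_k\preceq\bI$ for all $k$, simultaneous diagonalization gives
\begin{equation}\label{eq:union}
\bm0\preceq\bI-\bW\preceq\sum_k(\bI-\bW_k)
\end{equation}
as operators on tensors. Suppose $\T$ has the form \eqref{eq:slice}, and let $\bm P_k$ project onto the column space of $\cM_k(\X^{(k)})$. Then $\prod_k(\bI-\bm P_k)\T=\bm0$, so \eqref{eq:union} yields the following inequality (cf.~\cite{Derksen}):
\begin{equation}\label{eq:mass}
\fro{\T}^2\le\sum_k\fro{\bm P_k\T}^2\le r\max_k\|\cM_k(\T)\|^2 .
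\end{equation}

\section{Main results}

\subsection{Problem formulation}

\paragraph{Observation model and goal.}
We allow an additional dense error $\tN$, which may be zero, and observe
\[
\Y=\X_\star+\tS_\star+\tN .
\]
The goal is to recover the tensor $\X_\star$. Its components in \eqref{eq:slice} are not identifiable.

\paragraph{Key quantities.}
The corruption model is that of \cite{DTMC}. Fix $0<\alpha\le1/2$ and put $s_k=\lfloor\alpha n_k\rfloor$.

\begin{definition}[$\alpha$-sparsity]
A tensor is $\alpha$-sparse if, for every $k$, each of its mode-$k$ fibers has at most $s_k$ nonzero entries.
\end{definition}

Since the components of $\X_\star$ are not canonical, we define incoherence through the tensor itself. The next definition provides a substitute for singular vectors.

\begin{definition}[Profile]
With $\bW=\bW(\Z)$, the profile $\cP(\Z)$ consists of the $d+2$ tensors
\[
\bW^{1/2}\Z,\qquad \bW_k^{1/2}\bW_{-k}\Z\quad(1\le k\le d),\qquad \bW\Z .
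\]
\end{definition}

If $\Z$ has slice rank at most $r$, each of these has squared norm at most $r$ (Lemma~\ref{lem:scaling}). Incoherence asks that this energy be spread along the fibers.

\begin{definition}[Incoherence]\label{def:inc}
A tensor $\X_\star$ is $(\mu,r)$-incoherent if it has slice rank at most $r$ and
\[
\sum_{\text{mode-$k$ fibers }f}\|\T_f\|_\infty^2\le\frac{\mu r}{n_k}
\qquad\text{for all }k,\ \tau>0\text{ and }\T\in\cP(\X_\star/\tau).
\]
\end{definition}

\begin{remark}
The entrywise bound $\|\T\|_\infty^2\le\mu r/N$ is sufficient. For a matrix $\bm U\diag(\sigma_i)\bm V^\top$, the first member of the profile is $\bm U\diag(\sqrt{p_i})\bm V^\top$, where $p_i\in(0,1)$ solves $p_i=(1-p_i)^2\sigma_i^2/\tau^2$. It tends to $\bm U\bm V^\top$ as $\tau\to0$. Definition~\ref{def:inc} is thus a multiscale analogue of the joint incoherence condition of \cite{CLMW}.
\end{remark}

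\subsection{Proposed algorithm}

\begin{definition}[Thresholding operator]
$\cH_\alpha(\T)$ keeps an entry of $\T$ if, for every $k$, it is among the $2s_k$ entries of largest magnitude in its mode-$k$ fiber. All other entries are set to zero. Ties are broken in a fixed order.
\end{definition}

With the other factors fixed, \eqref{eq:loss} is minimized over $\bW_k$ by the block update
\begin{equation}\label{eq:update}
\bW_k\leftarrow(\bI+\bGam_k)^{-1},\qquad \bGam_k:=\cM_k(\bW_{-k}\Z)\,\cM_k(\Z)^\top\succeq\bm0 .
\end{equation}
Let $\delta(\Z,\bW)$ be the largest decrease of $\cL(\Z,\bW)$ achieved by one of these $d$ updates. Put
\[
\gamma:=10^{-4}d^{-2}.
\]
We stop updating once
\begin{equation}\label{eq:stop}
\delta(\Z,\bW)\le\frac{\gamma^4}{16d\,(\cL(\Z,\bW)+2)^2}.
\end{equation}
The complete procedure is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Tensor RPCA via regularized scaling}\label{alg}
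\begin{algorithmic}
\STATE \textbf{Input:} $\Y$, the corruption level $\alpha$, and the scales $\tau_t=2^{-t}\tau_0$, $0\le t\le T$.
\STATE \textbf{Initialization:} $\X_0=\bm0$, $\tS_0=\cH_\alpha(\Y)$, and $\bW_k=\bI$ for all $k$.
\FOR{$t=0,1,\ldots,T-1$}
\STATE Set $\Z_t=(\Y-\tS_t)/\tau_t$.
\STATE While \eqref{eq:stop} fails for $(\Z_t,\bW)$, apply the update \eqref{eq:update} with the largest decrease.
\STATE Set $\X_{t+1}=\tau_t(\Z_t-\bW\Z_t)$ and $\tS_{t+1}=\cH_\alpha(\Y-\X_{t+1})$.
\ENDFOR
\STATE \textbf{Output:} $\X_T$ and $\tS_T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational benefits.}
The algorithm is not told the rank or which modes carry it. It needs no spectral initialization and no step size. One pass of the inner loop costs $O(d^2nN+dn^3)$ operations on real numbers.

\subsection{Performance guarantees}

\begin{theorem}[Exact and stable recovery]\label{thm:main}
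Let $\X_\star$ be $(\mu,r)$-incoherent and let $\tS_\star$ be $\alpha$-sparse, where
\[
\alpha\le\frac{\gamma^2}{\mu r}.
\]
Suppose $\fro{\X_\star}\le\gamma\tau_0$ and $\fro{\tN}\le\gamma\tau_T$. Then for all $0\le t\le T$,
\begin{equation}\label{eq:claims}
\fro{\tS_t-\tS_\star}\le50\sqrt d\,\gamma\,2^{-t}\tau_0,\qquad
\fro{\X_t-\X_\star}\le3\sqrt r\,2^{-t}\tau_0 .
\end{equation}
Moreover, Algorithm~\ref{alg} performs $O(d^9r^3T^3)$ block updates in total.
\end{theorem}

We have not optimized the constants or the powers of $d$. The theorem has three consequences.
\begin{itemize}
\item \textbf{Exact recovery.} If $\tN=\bm0$, then $T$ is arbitrary and $\X_t\to\X_\star$, whatever the locations and magnitudes of the corruptions.
\item \textbf{No condition number.} Neither the corruption level nor the number of updates depends on the relative sizes of the components in \eqref{eq:slice}, or on the angles between them. The number of updates is also independent of the dimensions.
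\item \textbf{Stability.} If $\fro{\tN}\le\sigma$ and we stop when $\sigma\le\gamma\tau_T\le2\sigma$, then $\Y-\tS_T$ lies within $101\sqrt d\,\sigma$ of $\X_\star$.
\end{itemize}

For fixed $d$, the corruption level is optimal in both $\mu$ and $r$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $r\ge2$ be a power of two, let $\mu$ be a positive integer, and let $n_1=\cdots=n_d=n$ be a multiple of $\mu r$. There are two distinct $(\mu,r)$-incoherent tensors whose difference is $\frac1{\mu r}$-sparse.
\end{theorem}

The next result assumes nothing about the tensor except its slice rank.

\begin{theorem}[Every tensor, in random coordinates]\label{thm:random}
Let $\X_\star=\bO\tn{K}$, where $\tn{K}$ is any fixed tensor of slice rank at most $r$ and $\bO_1,\ldots,\bO_d$ are independent Haar orthogonal matrices. Fix $T$ and $\tau_0\ge\fro{\tn{K}}/\gamma$, and suppose
\[
\alpha\log(e/\alpha)\le\frac{\gamma^2}{8r}.
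\]
With probability at least $1-d(d+2)T\exp\big(-\gamma^2(\min_kn_k-2)/96\big)$, the conclusions of Theorem~\ref{thm:main} hold simultaneously for all $\alpha$-sparse $\tS_\star$ and all $\tN$ with $\fro{\tN}\le\gamma\tau_T$.
\end{theorem}

Here the adversary may see the rotations. The horizon $T$ is finite, but it may be exponentially large in the smallest dimension.

One can also work with classical assumptions on a given decomposition. Say that a subspace of $\RR^m$ has \emph{leverage} at most $\lambda$ if $\|\bm v\|_\infty^2\le\lambda\|\bm v\|_2^2/m$ for all its elements $\bm v$.

\begin{corollary}[Conditions on the factors]\label{cor:factors}
In Theorem~\ref{thm:main}, incoherence and the bound on $\alpha$ may be replaced by either of the following.
\begin{itemize}
\item[(a)] For each $k$, the column space of $\cM_k(\X_\star)$ has dimension $r_k$ and leverage at most $\mu_0r_k$. Here $r=r_{\min}$ and $\alpha\le\gamma^2/(\mu_0r_{\min}r_{\max})$.
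\item[(b)] $d\ge3$ and \eqref{eq:slice} holds. The column space $U_k$ and row space $V_k$ of $\cM_k(\X^{(k)})$ have leverage at most $\mu_0r$. Each $\bm v\in V_k$, viewed as a tensor of order $d-1$, obeys $\|\cM_l(\bm v)\|\le\nu\|\bm v\|_2$ for all $l\ne k$. Finally, $\alpha\le c/(\mu_0r^2)$ and $\nu\le c/r$, where $c>0$ depends only on $d$.
\end{itemize}
\end{corollary}

We turn to general models. The \emph{partition rank} of a tensor is the least number of terms needed to write it as a sum of outer products of two tensors on complementary nonempty sets of modes. For $d\le3$ it equals the slice rank.

A \emph{model} assigns to each tuple $(n_1,\ldots,n_d)$ a Zariski-closed set of real tensors, in a way that is preserved by multilinear multiplication with arbitrary rectangular matrices. It is \emph{proper} if it excludes some tensor. By \cite[Theorem 10]{BDE}, for every proper model there is an $r$ such that all its members, in all dimensions, have partition rank at most $r$.

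\begin{theorem}[Local correction]\label{thm:local}
Let $\X_\star=\bO\tn{K}$, where $\tn{K}$ has partition rank at most $r$ and the $\bO_k$ are independent Haar orthogonal matrices. Let $m=(r+1)^{d-1}\le\min_kn_k$, $\alpha\le1/(8m^2)$ and $\tN=\bm0$. There is a randomized procedure that, given a position, reads at most $m^2$ entries of $\Y$ and performs $O(m^3)$ arithmetic operations. Almost surely over $\bO$, for every $\alpha$-sparse $\tS_\star$ and every position, it returns the exact entry of $\X_\star$ with probability at least $3/4$.
\end{theorem}

A majority vote over $O(\log N)$ runs for each entry recovers the whole tensor with high probability. This gives a dichotomy. In generic coordinates, \emph{every proper model, of any order, can be recovered exactly from a constant fraction of adversarial corruptions per fiber}, where the constant depends on the model. For $d=3$, Theorem~\ref{thm:random} makes the recovery stable. The only remaining model contains all tensors, and there not even one entry can be corrected, as a standard Gaussian tensor shows.

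\section{Outline of the analysis}

This section proves \eqref{eq:claims} from four lemmas, whose proofs are in the appendices. Call a set of positions \emph{$k$-thin} if it meets each mode-$k$ fiber in at most $s_k$ positions. Let $|\T|_k$ be the largest Frobenius norm of the restriction of $\T$ to a $k$-thin set. This is a seminorm, bounded by $\fro{\T}$. Put
\[
|\T|_\alpha=\max_k|\T|_k,\qquad \beta(\Z)=\max_{\T\in\cP(\Z)}|\T|_\alpha .
\]
Since $|\T|_k^2\le s_k\sum_f\|\T_f\|_\infty^2$, the assumptions of Theorem~\ref{thm:main} imply
\begin{equation}\label{eq:beta}
\beta(\X_\star/\tau_t)\le\gamma\qquad\text{for }0\le t<T .
\end{equation}
We use incoherence only through \eqref{eq:beta} and the bound on the slice rank. Theorem~\ref{thm:random} and Corollary~\ref{cor:factors} are therefore proved by verifying \eqref{eq:beta}.

\paragraph{The denoiser.}
The first lemma bounds the bias of $\cD$, and the second bounds its sensitivity.

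\begin{lemma}[Regularized scaling]\label{lem:scaling}
The function $\cL(\Z,\cdot)$ has exactly one critical point $\bW(\Z)$, which is its minimizer. It is smooth in $\Z$, and $\bW_k(\bO\Z)=\bO_k\bW_k(\Z)\bO_k^\top$ for orthogonal $\bO_k$. If $\bW_k(\Z)=\bG_k^\top\bG_k$ with square $\bG_k$, and $\Zt=\bG\Z$, then
\begin{equation}\label{eq:marginal}
\cM_k(\Zt)\cM_k(\Zt)^\top+\bG_k\bG_k^\top=\bI\qquad\text{for all }k .
\end{equation}
Every $\T\in\cP(\Z)$ satisfies $\max_k\|\cM_k(\T)\|\le1$, and $\fro{\T}^2\le r$ if $\Z$ has slice rank at most $r$.
\end{lemma}

\begin{lemma}[Contraction of sparse perturbations]\label{lem:contract}
The map $\cD$ is $3$-Lipschitz in the Frobenius norm. If $\E$ has at most $3s_k$ nonzero entries in each mode-$k$ fiber, for every $k$, then for every $\Z$,
\[
\fro{\cD(\Z+\E)-\cD(\Z)}\le\big(6\sqrt d\,\beta(\Z)+5d\fro{\E}\big)\fro{\E}.
\]
\end{lemma}

\paragraph{The two steps of an iteration.}
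The next lemmas show that the inner loop computes $\cD$ accurately, and that thresholding is affected only by errors on thin sets.

\begin{lemma}[Accuracy of the inner loop]\label{lem:inner}
If $\bm0\prec\bW_k\preceq\bI$ for all $k$ and \eqref{eq:stop} holds, then
\[
\fro{\bW\Z-\bW(\Z)\Z}\le\gamma\qquad\text{and}\qquad\max_k\|\cM_k(\bW^{1/2}\Z)\|\le1.01 .
\]
\end{lemma}

\begin{lemma}[Thresholding]\label{lem:threshold}
If $\tS_\star$ is $\alpha$-sparse, then $\fro{\cH_\alpha(\tS_\star+\V)-\tS_\star}\le3\sqrt d\,|\V|_\alpha$ for every $\V$.
\end{lemma}

The updates \eqref{eq:update} preserve $\bm0\prec\bW_k\preceq\bI$. Each inner loop terminates, because $\cL\ge0$ and the decreases within the loop are bounded away from zero.

\paragraph{Base case.}
Put $\epsilon=50\sqrt d\,\gamma$ and $\E_t=(\tS_\star-\tS_t)/\tau_t$. The induction hypothesis is $\fro{\E_t}\le\epsilon$. Lemma~\ref{lem:threshold} with $\V=\X_\star+\tN$ gives $\fro{\E_0}\le6\sqrt d\,\gamma\le\epsilon$. The bound on $\X_0=\bm0$ is immediate.

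\paragraph{Induction: contraction.}
We have $\Z_t=\X_\star/\tau_t+\E_t+\tN/\tau_t$, and $\E_t$ has at most $3s_k$ nonzero entries in each mode-$k$ fiber. Write $\X_{t+1}/\tau_t=\cD(\X_\star/\tau_t)+\tn{R}_t$. Lemmas~\ref{lem:contract} and~\ref{lem:inner}, together with \eqref{eq:beta}, give
\[
\fro{\tn{R}_t}\le(6\sqrt d\,\gamma+5d\epsilon)\epsilon+3\gamma+\gamma\le6\gamma ,
\]
because $5d\epsilon^2=1.25\gamma$ and $6\sqrt d\,\epsilon\le0.015$. By the definition of $\cD$,
\[
\X_\star-\X_{t+1}=\tau_t(\T_t-\tn{R}_t),\qquad\text{where }\T_t:=\bW(\X_\star/\tau_t)\X_\star/\tau_t\in\cP(\X_\star/\tau_t).
\]
Lemma~\ref{lem:scaling} now yields $\fro{\X_{t+1}-\X_\star}\le(\sqrt r+6\gamma)\tau_t\le3\sqrt r\,\tau_{t+1}$.

On thin sets the error is much smaller. Indeed, $\V=\X_\star-\X_{t+1}+\tN$ satisfies $|\V|_\alpha\le(\gamma+6\gamma+\gamma)\tau_t$. Since $\Y-\X_{t+1}=\tS_\star+\V$, Lemma~\ref{lem:threshold} gives
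\[
\fro{\tS_{t+1}-\tS_\star}\le24\sqrt d\,\gamma\tau_t\le\epsilon\tau_{t+1}.
\]
This proves \eqref{eq:claims}. The number of updates is bounded in Appendix~\ref{app:inner}.

\section{Conclusions}

Regularized tensor scaling solves tensor RPCA under the slice rank at the optimal order of adversarial corruptions per fiber, with no dependence on conditioning. Several questions remain.
\begin{itemize}
\item \emph{Weaker incoherence.} Definition~\ref{def:inc} is a joint condition. Under assumptions on the factors alone, Corollary~\ref{cor:factors} loses a factor of $r$. For matrices this loss is avoidable \cite{NNSAJ}.
\item \emph{Random coordinates.} Theorem~\ref{thm:lower} concerns the worst incoherent tensor, so the level in Theorem~\ref{thm:random} may be improvable.
\item \emph{Partition rank.} Theorem~\ref{thm:local} tolerates a fraction of order $r^{-2(d-1)}$ and gives no stability. We do not know how to reach the order $1/r$ for $d\ge4$.
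\item \emph{Practical performance.} Our constants are large, and we have not evaluated the method numerically.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:scaling}}\label{app:scaling}

All terms of \eqref{eq:loss} are nonnegative, and the penalty diverges when an eigenvalue of some $\bW_k$ tends to $0$ or $\infty$. Hence a minimizer exists.

For invertible $\bG_k$ and symmetric $\bA_k$, consider the curve
\begin{equation}\label{eq:geodesic}
\bG_k(u)=e^{u\bA_k/2}\bG_k,\qquad \bW_k(u)=\bG_k(u)^\top\bG_k(u),\qquad \Zt(u)=\bG(u)\Z .
\end{equation}
Any two positive definite tuples are joined by such a curve. Differentiating $\phi(u)=\cL(\Z,\bW(u))$ and suppressing the argument $u$, we obtain
\begin{align}
\phi'&=\langle\Zt,\bA_\oplus\Zt\rangle+\sum_k\tr(\bG_k^\top\bA_k\bG_k-\bA_k)
=\sum_k\big\langle\bA_k,\ \cM_k(\Zt)\cM_k(\Zt)^\top+\bG_k\bG_k^\top-\bI\big\rangle,\label{eq:first}\\
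\phi''&=\fro{\bA_\oplus\Zt}^2+\sum_k\fro{\bA_k\bG_k}^2 .\label{eq:second}
\end{align}
The second derivative is positive unless all $\bA_k$ vanish. So the critical point is unique and has a positive definite Hessian, and the implicit function theorem gives smoothness. Equivariance follows from uniqueness, and \eqref{eq:marginal} follows from \eqref{eq:first}.

By \eqref{eq:marginal}, $\bW_k\preceq\bI$ and $\|\cM_k(\bW^{1/2}\Z)\|\le1$. The other members of the profile are obtained from $\bW^{1/2}\Z$ by applying contractions to some modes, so they obey the same spectral bound. The last claim follows from \eqref{eq:mass}.\qed

\section{Proof of Lemma~\ref{lem:contract}}

We follow the minimizer along the segment from $\Z$ to $\Z+\E$. For $0\le u\le1$, let $\bW(u)=\bW(\Z+u\E)$. A dot denotes the derivative in $u$. Write $\theta=\fro{\E}$ and $\beta=\beta(\Z)$. Sparsity is used only from Step 3 on.

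\paragraph{Step 1: the equation of motion.}
Define $\bG_k(u)$ by the linear differential equation
\[
\dot\bG_k=\tfrac12\bG_k\bW_k^{-1}\dot\bW_k,\qquad \bG_k(0)=\bW_k(0)^{1/2}.
\]
Both $\bG_k^\top\bG_k$ and $\bW_k$ solve $\dot{\bm M}=\frac12(\dot\bW_k\bW_k^{-1}\bm M+\bm M\bW_k^{-1}\dot\bW_k)$ with the same initial value. Hence $\bG_k^\top\bG_k=\bW_k$ for all $u$. The matrix $\bA_k:=\bG_k^{-\top}\dot\bW_k\bG_k^{-1}$ is symmetric. With $\Zt=\bG(\Z+u\E)$, we have
\[
\dot\bW_k=\bG_k^\top\bA_k\bG_k,\qquad \dot\bG_k=\tfrac12\bA_k\bG_k,\qquad \frac{d\Zt}{du}=\bG\E+\tfrac12\bA_\oplus\Zt .
\]
By \eqref{eq:marginal}, $\|\bG_k\|\le1$ and $\|\cM_k(\Zt)\|\le1$ throughout.

For any fixed symmetric matrices $\bm B_k$, stationarity and \eqref{eq:first} say that
\[
\langle\Zt,\bm B_\oplus\Zt\rangle+\sum_k\tr(\bG_k^\top\bm B_k\bG_k-\bm B_k)=0\qquad\text{for all }u .
\]
Differentiate in $u$ and then take $\bm B_k=\bA_k(u)$. This gives the key identity
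\begin{equation}\label{eq:key}
h^2:=\fro{\bA_\oplus\Zt}^2+\sum_k\fro{\bA_k\bG_k}^2=-2\langle\bG\E,\bA_\oplus\Zt\rangle .
\end{equation}
In particular $h\le2\theta$. Furthermore,
\begin{equation}\label{eq:dD}
\Big\|\frac{d}{du}\cD(\Z+u\E)\Big\|_{\mathsf F}=\fro{(\bI-\bW)\E-\bG^\top\bA_\oplus\Zt}\le\fro{(\bI-\bW)\E}+h .
\end{equation}
The right side is at most $3\theta$, which proves the Lipschitz bound.

\paragraph{Step 2: the profile moves slowly.}
Identity \eqref{eq:key} does not bound the matrices $\bA_k$, which can be very large. It does bound the combinations that we need. First, $\sum_k\|\dot\bW_k\|\le\sum_k\fro{\bA_k\bG_k}\le\sqrt d\,h$. Thus, as operators on tensors,
\begin{equation}\label{eq:moveW}
\|\bW(u)-\bW(0)\|\le2\sqrt d\,\theta .
\end{equation}
Next let $\tC_k=\bG_{-k}^\top\Zt$, so that $\tC_k(0)\in\cP(\Z)$. Then
\[
\dot\tC_k=\bG_{-k}^\top\Big(\bG\E+\tfrac12\bA_\oplus\Zt+\tfrac12\sum_{l\ne k}\bA_l\Zt\Big).
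\]
Each $\bA_l$ in the last sum is multiplied by $\bG_l^\top$, and
\[
\fro{\bG_l^\top\bA_l\Zt}\le\fro{\bA_l\bG_l}\,\|\cM_l(\Zt)\|\le\fro{\bA_l\bG_l}.
\]
By Cauchy--Schwarz, $\fro{\dot\tC_k}\le\theta+\frac12\sqrt d\,h$. Therefore
\begin{equation}\label{eq:moveC}
\fro{\tC_k(u)-\tC_k(0)}\le(1+\sqrt d)\theta .
\end{equation}

\paragraph{Step 3: using sparsity at $u=0$.}
Let $f$ be a mode-$k$ fiber and let $J$ be the support of the vector $\E_f$, so $|J|\le3s_k$. The positions whose $k$-th index lies in $J$ form a union of three $k$-thin sets. Hence the rows of $\cM_k(\Zt(0))$ indexed by $J$ have total squared norm at most $3\beta^2$. By \eqref{eq:marginal},
\[
\E_f^\top(\bI-\bW_k(0))\E_f=\|\cM_k(\Zt(0))^\top\E_f\|_2^2\le3\beta^2\|\E_f\|_2^2 .
\]
Summing over $f$ and $k$ and using \eqref{eq:union}, we get
\begin{equation}\label{eq:left}
\fro{(\bI-\bW(0))\E}^2\le\langle\E,(\bI-\bW(0))\E\rangle\le3d\beta^2\theta^2 .
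\end{equation}

Now let $\bm e$ be a row of $\cM_k(\E)$ with support $J'$, and fix any $l\ne k$. The positions in the columns $J'$ of the mode-$k$ matricization form a union of three $l$-thin sets. So $\|\cM_k(\tC_k(0))\bm e\|_2^2\le3\beta^2\|\bm e\|_2^2$. Summing over the rows gives
\begin{equation}\label{eq:right}
\fro{\cM_k(\E)\cM_k(\tC_k(0))^\top}\le\sqrt3\,\beta\theta .
\end{equation}

\paragraph{Step 4: putting the bounds together.}
Observe that
\[
\langle\bG\E,\bA_k\Zt\rangle=\big\langle\cM_k(\E)\cM_k(\tC_k)^\top,\ \bG_k^\top\bA_k\big\rangle .
\]
Insert this in \eqref{eq:key}, and apply Cauchy--Schwarz, \eqref{eq:moveC} and \eqref{eq:right}:
\[
h\le2\Big(\sum_k\fro{\cM_k(\E)\cM_k(\tC_k)^\top}^2\Big)^{1/2}\le2\sqrt d\,\big(\sqrt3\,\beta+(1+\sqrt d)\theta\big)\theta .
\]
By \eqref{eq:moveW} and \eqref{eq:left}, $\fro{(\bI-\bW)\E}\le(\sqrt{3d}\,\beta+2\sqrt d\,\theta)\theta$. So the right side of \eqref{eq:dD} is at most
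\[
\big(3\sqrt{3d}\,\beta+(4\sqrt d+2d)\theta\big)\theta\le(6\sqrt d\,\beta+5d\theta)\theta ,
\]
where we used $d\ge2$. Integrating over $u$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:inner} and of the number of updates}\label{app:inner}

Write $L=\cL(\Z,\bW)$ and $\delta=\delta(\Z,\bW)$.

\paragraph{Step 1: the gradient is small.}
Let $\bm\Lambda_k=\bW_k^{1/2}(\bI+\bGam_k)\bW_k^{1/2}-\bI$. This is the matrix paired with $\bA_k$ in \eqref{eq:first} when $\bG=\bW^{1/2}$. If $\lambda_i>0$ are the eigenvalues of $\bI+\bm\Lambda_k$, the update of mode $k$ decreases $\cL$ by $\sum_i(\lambda_i-1-\log\lambda_i)$.

Since $\delta<1-\log2$, all $\lambda_i$ are at most $2$. On $(0,2]$ we have $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$. Hence, by \eqref{eq:stop},
\begin{equation}\label{eq:grad}
\Big(\sum_k\fro{\bm\Lambda_k}^2\Big)^{1/2}\le2\sqrt{d\delta}\le\frac{\gamma^2}{2(L+2)} .
\end{equation}
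As $\cM_k(\bW^{1/2}\Z)\cM_k(\bW^{1/2}\Z)^\top\preceq\bI+\bm\Lambda_k$, the second claim of the lemma follows.

\paragraph{Step 2: the minimizer is not far.}
Write the eigenvalues of all the $\bW_k$ as $e^{-y_i}$ with $y_i\ge0$, and let $\psi(y)=e^{-y}-1+y$. Then $\sum_i\psi(y_i)\le L$, so each $y_i\le L+1$. The inequality $e^{-y}\ge(2-y)/(2+y)$ gives $y^2\le(2+y)\psi(y)$. Thus
\[
\sum_k\fro{\log\bW_k}^2\le(L+3)L\le(L+2)^2 .
\]
The same bound holds for $\bW(\Z)$, whose objective value is at most $L$.

Take the curve \eqref{eq:geodesic} with $\bG=\bW^{1/2}$ that reaches $\bW(\Z)$ at $u=1$. The quantity $\fro{\log(\bm P^{-1/2}\bm Q\bm P^{-1/2})}$ is a metric on positive definite matrices \cite[Chapter 6]{Bhatia}. The triangle inequality through $\bI$ therefore gives $(\sum_k\fro{\bA_k}^2)^{1/2}\le2(L+2)$. Together with \eqref{eq:first} and \eqref{eq:grad}, this shows $|\phi'(0)|\le\gamma^2$.

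\paragraph{Step 3: the output barely changes.}
Every quadratic form $\bm v^\top\bW_k(u)\bm v$ is convex in $u$. Hence $\bW_k(u)\preceq\bI$ and $\|\bG_k(u)\|\le1$ on $[0,1]$. We have $\frac{d}{du}\bW(u)\Z=\bG(u)^\top\bA_\oplus\Zt(u)$ and $\phi'(1)=0$. By \eqref{eq:second},
\[
\fro{\bW(1)\Z-\bW(0)\Z}^2\le\int_0^1\fro{\bA_\oplus\Zt(u)}^2\,du\le\int_0^1\phi''(u)\,du=-\phi'(0)\le\gamma^2 .
\]
This proves Lemma~\ref{lem:inner}.\qed

\paragraph{The number of updates.}
By \eqref{eq:claims}, $\fro{\Z_t-\X_\star/\tau_t}\le\epsilon+\gamma\le0.01$ for all $t$. Initially $\cL=\fro{\Z_0}^2\le1$.

Let $\bW$ be the tuple at the end of iteration $t$. By Lemma~\ref{lem:inner}, every matricization of $\bW^{1/2}\X_\star/\tau_t$ has spectral norm at most $1.02$. So \eqref{eq:mass} bounds its Frobenius norm by $1.02\sqrt r$. Replacing $\Z_t$ by $\Z_{t+1}$ therefore increases $\cL$ by at most
\[
\fro{\bW^{1/2}\Z_{t+1}}^2\le(2.04\sqrt r+0.01)^2\le5r .
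\]
Consequently $\cL\le5rT$ at all times, and the decreases sum to at most $5rT$. Each update decreases $\cL$ by more than $\gamma^4/(16d(5rT+2)^2)$. There are thus $O(dr^3T^3/\gamma^4)=O(d^9r^3T^3)$ updates, which completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Lemma~\ref{lem:threshold}}

Let $\Omega$ be the support of $\tS_\star$, let $K$ be the set of positions kept by $\cH_\alpha$, and let $\Pi_J$ denote restriction to a set $J$. Then
\[
\cH_\alpha(\tS_\star+\V)-\tS_\star=\Pi_{K\cup\Omega}\V-\Pi_{\Omega\setminus K}(\tS_\star+\V).
\]
The set $K\cup\Omega$ is a union of three $1$-thin sets, so the first term has norm at most $\sqrt3\,|\V|_\alpha$.

For the second term, write $\Omega\setminus K=\bigcup_k\Omega_k$. Here $\Omega_k$ consists of the positions of $\Omega$ that are not among the $2s_k$ largest of $\tS_\star+\V$ in their mode-$k$ fiber. Each such fiber contains at most $s_k$ positions of $\Omega_k$. At least $s_k$ of its $2s_k$ largest entries lie outside $\Omega$. These are entries of $\V$, and they dominate the entries on $\Omega_k$ in magnitude. Hence $\fro{\Pi_{\Omega_k}(\tS_\star+\V)}\le|\V|_k$.

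The total error is at most $(\sqrt3+\sqrt d)|\V|_\alpha\le3\sqrt d\,|\V|_\alpha$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the standard doubling construction of skew Hadamard matrices. Set
\[
\bm C_1=(0),\qquad \bm C_{2q}=\begin{pmatrix}\bm C_q&\bm C_q+\bI\\ \bm C_q-\bI&-\bm C_q\end{pmatrix}.
\]
By induction, $\bm C_r$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $\bm C_r\bm C_r^\top=(r-1)\bI$. So both matrices $\bm H^\pm=\bm C_r\pm\bI$ have entries $\pm1$, orthogonal rows and orthogonal columns. With indices taken modulo $r$, define
\[
[\tn{K}^\pm]_{a_1,\ldots,a_d}=[\bm H^\pm]_{a_1,\,a_2+\cdots+a_d}.
\]
Every matricization of $\tn{K}^\pm$ has orthogonal rows of equal norm. The difference $\tn{K}^+-\tn{K}^-$ has exactly one nonzero entry in each fiber.

Obtain $\X^\pm$ by replacing each entry of $\tn{K}^\pm$ with a constant block of side $n/(\mu r)$ and padding with zeros. Both tensors have slice rank at most $r$, and $\X^+-\X^-$ is nonzero and $\frac1{\mu r}$-sparse.

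It remains to check incoherence. We have $\cM_k(\X^\pm)\cM_k(\X^\pm)^\top=\sigma^2\bm P_k$ for orthogonal projections $\bm P_k$ and a common $\sigma>0$. Let $w\in(0,1)$ solve $w+w^d\sigma^2/\tau^2=1$. Then $\bW_k=\bI-(1-w)\bm P_k$ satisfies \eqref{eq:marginal} for $\X^\pm/\tau$, so it is the minimizer. Every $\T\in\cP(\X^\pm/\tau)$ is therefore a multiple of $\X^\pm$. Each of its nonzero fibers has $n/\mu$ nonzero entries of equal magnitude, whence
\[
\sum_f\|\T_f\|_\infty^2=\frac{\mu}{n}\fro{\T}^2\le\frac{\mu r}{n}
\]
along every mode.\qed

\section{Proof of Theorem~\ref{thm:random}}

By Lemma~\ref{lem:scaling}, $\cP(\X_\star/\tau_t)$ consists of the tensors $\bO\T$ with $\T\in\cP(\tn{K}/\tau_t)$. Each such $\T$ is deterministic, with $\fro{\T}^2\le r$ and $\|\cM_k(\T)\|\le1$. Fix $t$, $\T$ and $k$, condition on $\bO_l$ for $l\ne k$, and let $F(\bO_k)=|\bO\T|_k$.

Let $\bm\xi$ be a standard Gaussian vector in $\RR^{n_k}$ and put $v=2\log(1/\alpha)$. The sum of the $s_k$ largest $\xi_i^2$ is at most $s_kv+\sum_i(\xi_i^2-v)_+$. Since $\mathbb P(\xi_i^2>x)\le e^{-x/2}$, its mean is at most $2\alpha n_k\log(e/\alpha)$. Each mode-$k$ fiber of $\bO\T$ is uniform on a sphere, and the norm and direction of $\bm\xi$ are independent. Hence
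\[
\mathbb E F^2\le2\alpha\log(e/\alpha)\,\fro{\T}^2\le\gamma^2/4 .
\]

The function $F$ is $1$-Lipschitz in the Frobenius norm, because $\|\cM_k(\T)\|\le1$. It is unchanged when a row of $\bO_k$ changes sign, so we may take $\bO_k$ to be Haar on $\mathrm{SO}(n_k)$. On that group, a $1$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-(n_k-2)x^2/24)$ \cite[Theorem 5.17]{Meckes}. Thus
\[
\mathbb P(F>\gamma)\le\exp\big(-(n_k-2)\gamma^2/96\big).
\]
A union bound over the $d(d+2)T$ choices of $(t,\T,k)$ gives \eqref{eq:beta}. This event involves neither $\tS_\star$ nor $\tN$.\qed

\section{Proof of Corollary~\ref{cor:factors}}

The assumptions in (a) and (b) are invariant under scaling, so it suffices to show $\beta(\X_\star)\le\gamma$. Let $\bW=\bW(\X_\star)$, so that $\bW_k=(\bI+\bGam_k)^{-1}$, and let $\T\in\cP(\X_\star)$.

\paragraph{Part (a).}
The range of $\bGam_k$ lies in the column space of $\cM_k(\X_\star)$, so $\bW_k$ and $\bW_k^{1/2}$ preserve that space. All mode-$k$ fibers of $\T$ therefore lie in it, and $|\T|_k^2\le\alpha\mu_0r_k\fro{\T}^2\le\gamma^2$.

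\paragraph{Part (b).}
Write $\T=\bm L\X_\star$ with $\bm L_k\in\{\bW_k^{1/2},\bW_k\}$. Put $\T_k=\bm L\X^{(k)}$ and $\B_k=\bm L_k\X^{(k)}$, so that $\T=\sum_k\T_k$ and $\T_k=\bm L_{-k}\B_k$.

The rows of $\cM_k(\B_k)$ lie in $V_k$, so $\|\cM_l(\B_k)\|\le\nu\fro{\B_k}$ for $l\ne k$. By Lemma~\ref{lem:scaling}, $\fro{\bI-\bm L_l}^2\le\tr(\bI-\bW_l)\le r$. Telescoping over the modes, and using $\operatorname{rank}\cM_l(\B_l)\le r$, we obtain
\[
\fro{\T_k-\B_k}\le d\nu\sqrt r\,\fro{\B_k},\qquad
|\langle\B_k,\B_l\rangle|\le\nu\sqrt r\,\fro{\B_k}\fro{\B_l}\quad(l\ne k).
\]
For small $c$ these imply $\sum_k\fro{\B_k}^2\le4\fro{\T}^2\le4r$.

For $l\ne k$, an $l$-thin set covers at most a fraction $\alpha$ of each row of $\cM_k(\B_k)$. The leverage bound on $V_k$ then gives
\begin{equation}\label{eq:offmode}
|\T_k|_l\le2r\sqrt{\alpha\mu_0}+2d\nu r\qquad(l\ne k).
\end{equation}

For mode $k$, let $\bm Q_k$ project onto $U_k^\perp$. By \eqref{eq:marginal}, $\cM_k(\T)\cM_k(\T)^\top\preceq\bI-\bW_k\preceq\bGam_k$. Since $\bm Q_k\X^{(k)}=\bm0$,
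\[
\|\bm Q_k\cM_k(\T)\|\le\|\bm Q_k\cM_k(\bW_{-k}^{1/2}\X_\star)\|\le\sum_{l\ne k}\|\cM_k(\bW_l^{1/2}\X^{(l)})\|\le2d\nu\sqrt r .
\]
The last step uses the preceding bounds with $\bm L=\bW^{1/2}$. Also $\|\cM_k(\T_l)\|\le\|\cM_k(\B_l)\|\le2\nu\sqrt r$ for $l\ne k$. Hence $\bm Q_k\cM_k(\T_k)$ has spectral norm at most $4d\nu\sqrt r$. Its rank is at most $r$, so $\fro{\bm Q_k\T_k}\le4d\nu r$. The leverage bound on $U_k$ now gives
\[
|\T_k|_k\le2r\sqrt{\alpha\mu_0}+4d\nu r .
\]
Combining this with \eqref{eq:offmode}, we get $|\T|_\alpha\le d\,(2r\sqrt{\alpha\mu_0}+4d\nu r)\le\gamma$ for small $c$.\qed

\section{Proof of Theorem~\ref{thm:local}}

The procedure applies the skeleton formula \cite{GTZ} to a small box that is much longer in the first mode than in the others. Let $(x_1,\ldots,x_d)$ be the target position. Choose sets $I_k\ni x_k$ independently and uniformly, with $|I_1|=m$ and $|I_k|=r+1$ for $k\ge2$. The mode-$1$ matricization of the box $I_1\times\cdots\times I_d$ is an $m\times m$ matrix. Order it so that the target is in the corner:
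\[
\begin{pmatrix}\bm D&\bm b\\ \bm a^\top&z\end{pmatrix}.
\]
Read $\bm D,\bm a,\bm b$ from $\Y$ and return $\bm a^\top\bm D^\dagger\bm b$, where $\bm D^\dagger$ is the pseudoinverse.

\paragraph{Step 1: the uncorrupted matrix is singular.}
Each of the at most $r$ terms of $\X_\star$ has a factor on a nonempty set of modes that excludes mode $1$. On the box, each row of this term is the outer product of that factor with a tensor on at most $d-2$ of the modes $2,\ldots,d$. These rows span at most $(r+1)^{d-2}$ dimensions. So the matrix formed from $\X_\star$ has rank at most $r(r+1)^{d-2}<m$.

\paragraph{Step 2: its corner is determined.}
By Step 1 the matrix has nonzero left and right kernel vectors. The law of the box is invariant under orthogonal matrices acting on each $\RR^{I_k}$. We may therefore condition on the box and rotate it by independent Haar matrices. The last coordinate of either rotated kernel vector is then a nonzero multilinear form, evaluated at independent uniform unit vectors. It is almost surely nonzero.

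Thus the last row is a combination of the other rows, and the last column is a combination of the other columns. That is, $\bm a^\top=\bm p^\top\bm D$, $z=\bm p^\top\bm b$ and $\bm b=\bm D\bm q$ for some $\bm p,\bm q$. Consequently
\[
\bm a^\top\bm D^\dagger\bm b=\bm p^\top\bm D\bm q=z .
\]
There are finitely many boxes and targets, so almost surely this holds for all of them.

\paragraph{Step 3: the entries read are usually clean.}
Every position that is read differs from the target in some coordinate $k$. Given the other coordinates, that coordinate is uniform over $n_k-1$ values. By per-fiber sparsity, the position is corrupted with probability at most $\alpha n_k/(n_k-1)\le2\alpha$. So with probability at least $1-2\alpha m^2\ge3/4$, none of the entries read is corrupted, and the output is exact.\qed

\end{document}
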